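\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\title[A two-model principle for uncertain linear systems]{A two-model principle for state estimation in uncertain linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an arbitrary family of linear time-invariant systems of order $n$ we study the smallest $L^2$ gain from disturbances to reconstruction error that a causal, possibly nonlinear, estimator can guarantee. We prove that it is at most $23\sqrt n$ times the supremum of the optimal gains of the subfamilies with two members. No finiteness, compactness, stability or excitation is assumed. The order $\sqrt n$ is optimal in discrete time, and optimal up to $\sqrt{\log n}$ in continuous time. The estimator is explicit, and its probability of large errors is bounded uniformly in time and in the parameter. The proof rests on a maximal inequality for all stable systems of a given order.
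\end{abstract}

\maketitle

\section{Introduction}

Suppose that the state of the linear system
\begin{equation*}
\begin{aligned}
\dot x(t)&=A_\sigma x(t)+Bv(t),\\
y(t)&=Cx(t)+\mu(t)
\end{aligned}
\end{equation*}
is to be recovered from $y$, while the disturbances $v,\mu$ and the constant parameter $\sigma\in\Sigma$ are unknown. We ask when there is a causal estimate $\widehat x$ such that
\begin{equation}\label{eq:intro}
\int_0^T|\widehat x-x|^2\dd t\le\gamma^2\int_0^T|v|^2+|\mu|^2\dd t
\end{equation}
for all parameters, all horizons and all trajectories starting at rest, and how small the gain $\gamma$ can be.

If $\sigma$ is known, the Kalman--Bucy filter \cite{KB} returns the state that explains the data with least energy \cite{Mor}, and $H^\infty$ filtering gives the optimal $\gamma$ \cite{NK}. For a finite set $\Sigma$, Kunisch and Schr\"oder minimize the mean \cite{KS1}, the entropic risk or the maximum \cite{KS2} of the energies of the individual models, with the aim of making large errors unlikely. On a fixed time interval they bound the distance to the Kalman filter of the true model by the spread of the parameters. As we show in Section~\ref{sec:ex}, their estimators can have infinite gain when a finite gain is attainable. This raises the question of what can be guaranteed at all.

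Robust linear filtering gives sufficient conditions for \eqref{eq:intro}, typically for stable families \cite{FSX,BB}, and common observers for finitely many systems are constructed in \cite{MPT}. Nonlinear combinations of Kalman filters go back to Magill \cite{Mag}. The works closest to ours are those of Kjellqvist and Rantzer \cite{KR} and Kjellqvist \cite{Kje}. They treat finite families in discrete time and the error at one time instant, whose optimal gain is bounded in \cite{Kje} by Riccati recursions for pairs of models. Estimators with a prescribed $\ell_2$ gain, and infinite families, are left as future work in \cite{KR}. Accumulated errors pose a further difficulty, because a different pair of models can be confused at each instant. In a related problem of online learning this provably costs a factor that grows with the number of models \cite{FHQR}.

We show that for time-invariant systems the cost is bounded in terms of the state dimension alone. If $\gamma(\Sigma)$ denotes the optimal gain over all causal estimators, then
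\begin{equation}\label{eq:principle}
\sup_{\sigma,\tau\in\Sigma}\gamma(\{\sigma,\tau\})\;\le\;\gamma(\Sigma)\;\le\;23\sqrt n\,\sup_{\sigma,\tau\in\Sigma}\gamma(\{\sigma,\tau\})
\end{equation}
for every family of systems of order $n$ (Theorem~\ref{thm:main}). Thus a finite gain is attainable if and only if it is attainable, uniformly, for all pairs. The gain of a pair is determined up to $\sqrt2$ by a linear matrix inequality. The same estimator satisfies tail bounds for all levels of risk aversion at once (Corollary~\ref{cor:risk}), and it covers unstable families for which every linear time-invariant filter fails. In Section~\ref{sec:sharp} we prove that the order $\sqrt n$ is exact in discrete time and cannot be lowered below $\sqrt{n/\log n}$ in continuous time.

The estimator runs one linear filter for each pair of models and combines them by a min-max rule. This device comes from the statistical estimation of linear functionals over unions of convex sets \cite{CL,JN}. There the errors of the pair estimates are controlled by a union bound, which depends on the number of sets. Our main tool replaces the union bound: the pointwise supremum of the responses of \emph{all} contractive systems of order $n$ to a given input has $L^2$ norm at most $\sqrt{28n}$ times that of the input (Theorem~\ref{thm:max}). For scalar inputs a bound $c_\varepsilon n^{1/2+\varepsilon}$ can be deduced from Oberlin's maximal multiplier theorem \cite{Obe}. Our proof is elementary, reaches the exponent $1/2$, and allows any number of inputs. It combines the factorization behind Peller's theorem on nuclear Hankel operators \cite[Ch.~6]{Pel} with the $TT^*$ method of Kolmogorov, Seliverstov and Plessner.

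\section{The filtering problem}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $D^+$ for the Moore--Penrose inverse. Inputs and outputs are locally square integrable and, unless stated otherwise, vanish for negative times.

\subsection{Modeling the uncertainty}

Let $\Sigma$ be any nonempty set. For $\sigma\in\Sigma$ consider the model
\begin{equation}\label{eq:sys}
\dot x=A_\sigma x+B_\sigma w,\quad x(0)=0,\qquad y=C_\sigma x+D_\sigma w,\qquad z=L_\sigma x,
\end{equation}
with state $x(t)\in\R^n$, disturbance $w(t)\in\R^m$, measurement $y(t)\in\R^r$ and quantity of interest $z(t)\in\R^\ell$. Our only assumption is that each $D_\sigma$ is surjective. Every model can then produce every measurement $y$, by means of the disturbance
\begin{equation}\label{eq:inverse}
w=D_\sigma^+(y-C_\sigma x).
\end{equation}
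The systems of \cite{KS2}, with positive definite weights $R_\sigma$ and $Q_\sigma$, correspond to $w=(R_\sigma^{-1/2}v,Q_\sigma^{-1/2}\mu)$ and
\begin{equation}\label{eq:KS}
B_\sigma=[\,BR_\sigma^{1/2}\ \ 0\,],\qquad C_\sigma=C,\qquad D_\sigma=[\,0\ \ Q_\sigma^{1/2}\,],\qquad L_\sigma=I.
\end{equation}
Unknown initial states are included in Corollary~\ref{cor:init}.

\subsection{The gain and the two-model index}

\begin{definition}
An estimator maps each measurement $y$ to a measurable function $\widehat z$ such that, for every $T$, the restriction of $\widehat z$ to $(0,T)$ depends only on that of $y$. Its gain is the least $\gamma\in[0,\infty]$ such that $\|\widehat z-z\|_T\le\gamma\|w\|_T$ along \eqref{eq:sys} for all $\sigma$, $w$ and $T$. The infimum of the gains of all estimators is denoted by $\gamma(\Sigma)$.
\end{definition}

\begin{definition}
For $\sigma,\tau\in\Sigma$, possibly equal, $\delta(\sigma,\tau)$ is the least $\delta\in[0,\infty]$ such that
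\begin{equation*}
\|z-z'\|_T^2\le\delta^2\big(\|w\|_T^2+\|w'\|_T^2\big)
\end{equation*}
for all $T$ and all trajectories $(w,y,z)$ of model $\sigma$ and $(w',y',z')$ of model $\tau$ with $y=y'$ on $(0,T)$. The two-model index is $\delta(\Sigma)=\sup_{\sigma,\tau}\delta(\sigma,\tau)$.
\end{definition}

Two such trajectories receive the same estimate on $(0,T)$. An estimator of gain $\gamma$ therefore forces $\|z-z'\|_T\le\gamma(\|w\|_T+\|w'\|_T)$, and so
\begin{equation}\label{eq:lower}
\delta(\sigma,\tau)\le\sqrt2\,\gamma(\{\sigma,\tau\})\le\sqrt2\,\gamma(\Sigma).
\end{equation}

\section{Construction of the estimator}

Let $\cR_n$ be the set of input-output maps
\begin{equation*}
Gw(t)=\int_0^t g(t-s)w(s)\dd s,\qquad g(t)=Le^{At}B,
\end{equation*}
with at most $n$ states and any number of inputs and outputs, such that $\|Gw\|_T\le\|w\|_T$ for all $w$ and $T$. In a minimal realization of such a map $A$ is Hurwitz, and the transfer function has operator norm at most one on the imaginary axis.

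\subsection{Filtering for two models}

For two models a linear filter suffices. The next result is a state space relative of Arveson's distance formula \cite{Arv}, and its proof uses the required supply of Willems \cite{Wil}. What matters for us is the bound $2n$ on the order of the error.

\begin{proposition}\label{prop:pair}
Let $\delta(\sigma,\tau)<\beta<\infty$. There is a strictly proper, finite-dimensional, linear time-invariant filter $F$, and there are $G,G'\in\cR_{2n}$, such that $z-Fy=\beta Gw$ along every trajectory of model $\sigma$ and $z'-Fy'=\beta G'w'$ along every trajectory of model $\tau$.
\end{proposition}

\begin{proof}
We stack the two models, writing $\xi=(x,x')$, $\mathbf w=(w,w')$ and
\begin{gather*}
\mathbf A=\operatorname{diag}(A_\sigma,A_\tau),\qquad \mathbf B=\operatorname{diag}(B_\sigma,B_\tau),\\
\mathbf C=[\,C_\sigma\ \ {-C_\tau}\,],\qquad \mathbf D=[\,D_\sigma\ \ {-D_\tau}\,],\qquad \mathbf L=[\,L_\sigma\ \ {-L_\tau}\,].
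\end{gather*}
Then $z-z'=\mathbf L\xi$, and $y=y'$ means $\mathbf C\xi+\mathbf D\mathbf w=0$. Let $J=I-\mathbf D^+\mathbf D$ be the orthogonal projection onto $\ker\mathbf D$, and let $\mathbf H=\mathbf D^+\mathbf C$. Since $\mathbf D$ is surjective, $y=y'$ holds exactly if $\mathbf w=Ju-\mathbf H\xi$ for some $u$, and the two terms are orthogonal. Let
\begin{equation*}
\dot\zeta=A\zeta+Bu,\qquad\text{with outputs }H\zeta\text{ and }L\zeta,
\end{equation*}
be a minimal realization of the system $\dot\xi=(\mathbf A-\mathbf B\mathbf H)\xi+\mathbf BJu$ with outputs $\mathbf H\xi$ and $\mathbf L\xi$. It has at most $2n$ states. With $\delta=\delta(\sigma,\tau)$, its trajectories from rest satisfy
\begin{equation}\label{eq:twopoint}
\|L\zeta\|_T^2\le\delta^2\big(\|u\|_T^2+\|H\zeta\|_T^2\big).
\end{equation}

Consider inputs $u$ with bounded support in $(-\infty,0]$, the system being at rest before $u$ acts. They form a vector space, on which we define the quadratic form
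\begin{equation*}
\mathcal Q(u)=\int_{-\infty}^0|u|^2+|H\zeta|^2-\beta^{-2}|L\zeta|^2\dd t.
\end{equation*}
Choose $\varepsilon>0$ with $(\beta^{-2}+\varepsilon)\delta^2\le1-\varepsilon$. By \eqref{eq:twopoint}, and by observability on $(-1,0)$,
\begin{equation*}
\mathcal Q(u)\ge\varepsilon\int_{-\infty}^0|u|^2+|H\zeta|^2+|L\zeta|^2\dd t\ge c\,|\zeta(0)|^2
\end{equation*}
for some $c>0$. The linear map $u\mapsto\zeta(0)$ is onto, by controllability. The infimum of a nonnegative quadratic form over the fibres of a linear surjection is again a quadratic form. Hence $\inf\{\mathcal Q(u):\zeta(0)=\zeta_0\}=\zeta_0^\top S\zeta_0$ with $S$ positive definite. Prolonging a trajectory by a constant input over a short time and differentiating gives
\begin{equation}\label{eq:LMI}
2\zeta^\top S(A\zeta+Bu)\le|u|^2+|H\zeta|^2-\beta^{-2}|L\zeta|^2\qquad\text{for all vectors }\zeta,u.
\end{equation}

Now add a second input $\nu$ and consider
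\begin{equation}\label{eq:inject}
\dot\zeta=A\zeta+Bu+S^{-1}H^\top(\nu-H\zeta),\qquad\zeta(0)=0.
\end{equation}
By \eqref{eq:LMI}, its solutions satisfy
\begin{equation*}
\tfrac{\mathrm d}{\mathrm dt}\,\zeta^\top S\zeta\le|u|^2+|\nu|^2-|\nu-H\zeta|^2-\beta^{-2}|L\zeta|^2 .
\end{equation*}
For arbitrary $\mathbf w$ insert $u=J\mathbf w$ and $\nu=-(I-J)\mathbf w$. Then $|u|^2+|\nu|^2=|\mathbf w|^2$, so the map $\mathbf w\mapsto\beta^{-1}L\zeta$ belongs to $\cR_{2n}$. We write it as $Gw-G'w'$ with $G,G'\in\cR_{2n}$. If $y=y'$, then $\nu=\mathbf H\xi$, so the state of the minimal realization driven by $u$ solves \eqref{eq:inject}. Therefore $L\zeta=\mathbf L\xi$, that is,
\begin{equation}\label{eq:split}
z-\beta Gw=z'-\beta G'w'\qquad\text{whenever }y=y'.
\end{equation}
Both models can produce any given $y$, and $w$ and $w'$ can be chosen independently. Hence the common value in \eqref{eq:split} depends on $y$ only, and we call it $Fy$. Computing it with the disturbance \eqref{eq:inverse} shows that $F$ has the stated form.
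\end{proof}

\begin{remark}
The proposition gives $\gamma(\{\sigma,\tau\})\le\delta(\sigma,\tau)$, which complements \eqref{eq:lower}. Moreover, if \eqref{eq:LMI} has a solution $S\succeq0$, integration yields $\delta(\sigma,\tau)\le\beta$. Thus $\delta(\sigma,\tau)$ is the infimum of all $\beta$ for which the linear matrix inequality \eqref{eq:LMI} is solvable with $S\succeq0$.
\end{remark}

\subsection{A maximal inequality for linear systems}

We need to control the errors of infinitely many pair filters at once. For $t>0$ set
\begin{equation*}
\cM_nw(t)=\sup_{G\in\cR_n}|Gw(t)|,\qquad Mw(t)=\sup_{0<h\le t}\frac1h\int_{t-h}^t|w(s)|\dd s.
\end{equation*}
The one-sided Hardy--Littlewood function $M$ satisfies \cite{HL,Rie}
\begin{equation}\label{eq:HL}
\|Mw\|_T\le2\|w\|_T,\qquad \operatorname{meas}\{t\in(0,T):Mw(t)>\lambda\}\le\frac1\lambda\int_0^T|w|\dd t.
\end{equation}
A nonincreasing function $\Phi\ge0$ on $(0,\infty)$ is a superposition of indicators of intervals $(0,h)$, and hence
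\begin{equation}\label{eq:layer}
\int_0^t\Phi(s)|w(t-s)|\dd s\le Mw(t)\int_0^\infty\Phi(s)\dd s.
\end{equation}

It is classical that impulse responses in $\cR_n$ have $L^1$ norm of order $n$ at most, see \cite{BD} for discrete time. The following lemma strengthens this in two ways. The majorant is monotone, and it also dominates the correlation with every other contractive system.

\begin{lemma}\label{lem:major}
Let $g$ be the impulse response of an element of $\cR_n$ with one output. There is a nonincreasing $\Phi\ge0$ with $\int_0^\infty\Phi\dd s\le7n$ such that, for all $s>0$,
\begin{equation*}
|g(s)|\le\Phi(s)\qquad\text{and}\qquad\Big|\int_0^\infty g(s+t)f(t)^\top\dd t\Big|\le\Phi(s).
\end{equation*}
Here $f$ is the impulse response of any element of $\cR_n$ of the same format, and $\Phi$ does not depend on $f$.
\end{lemma}

\begin{proof}
We may assume $g\ne0$. Take a balanced minimal realization $g(t)=Le^{At}B$. Both Gramians then equal the diagonal matrix of the Hankel singular values, and these do not exceed the $H^\infty$ norm \cite{Glo}. With $\varphi(t)=Le^{At}$, $\psi(t)=e^{At}B$ and $\kappa=\frac12(|\varphi|^2+|\psi|^2)$, we therefore have $\int_0^\infty\kappa\dd t\le n$.

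For $h>0$ let $\chi_h$ be the indicator of $[h,3h]$. Since $\varphi(s)\psi(t-s)=g(t)$,
\begin{equation}\label{eq:factor}
g_h:=(\chi_h\varphi)*(\chi_h\psi)=(\chi_h*\chi_h)\,g .
\end{equation}
This function vanishes outside $(2h,6h)$. Its Fourier transform $\mathcal Fg_h$ is the product of those of $\chi_h\varphi$ and $\chi_h\psi$, so Plancherel's theorem gives
\begin{equation}\label{eq:wiener}
\frac1{2\pi}\int_\R|\mathcal Fg_h|\dd\omega\le\int_h^{3h}\kappa\dd t=:a(h).
\end{equation}
As $|\mathcal Ff|\le1$, both $|g_h(s)|$ and $|\int_0^\infty g_h(s+t)f(t)^\top\dd t|$ are at most $a(h)$. Both vanish if $6h\le s$.

By scaling and Jensen's inequality, for every $t>0$,
\begin{equation*}
\int_0^\infty(\chi_h*\chi_h)(t)\,\frac{\mathrm dh}{h^2}=\int_1^3\!\!\int_1^3\frac{\mathrm ds_1\,\mathrm ds_2}{s_1+s_2}=:c_0\ge1 .
\end{equation*}
Thus $g=c_0^{-1}\int_0^\infty g_h\,h^{-2}\dd h$, and both estimates hold with $\Phi(s)=\int_{s/6}^\infty a(h)h^{-2}\dd h$. Finally,
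\begin{equation*}
\int_0^\infty\Phi\dd s=6\int_0^\infty a(h)\,\frac{\mathrm dh}h=6\ln3\int_0^\infty\kappa\dd t\le7n.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:max}
For all $w$ and all $t,T>0$,
\begin{equation*}
\cM_nw(t)\le7n\,Mw(t)\qquad\text{and}\qquad\|\cM_nw\|_T\le\sqrt{28n}\,\|w\|_T .
\end{equation*}
\end{theorem}

\begin{proof}
Multiplying $G$ from the left by unit row vectors, we may restrict the supremum to systems with one output. The first claim then follows from Lemma~\ref{lem:major} and \eqref{eq:layer}.

The impulse responses form a subset of the separable space $L^2(0,\infty)$, and $Gw(t)$ depends continuously on $g\in L^2(0,\infty)$. So the supremum can be taken over a fixed countable set. By monotone convergence it suffices to treat a finite set $g_1,\dots,g_N$, with majorants $\Phi_1,\dots,\Phi_N$. Let $j(t)$ be the first index at which the maximum is attained at time $t$. Keeping this measurable function fixed, define the linear operator
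\begin{equation*}
K\colon L^2(\R;\R^m)\to L^2(0,T),\qquad Ku(t)=\int_{-\infty}^tg_{j(t)}(t-s)u(s)\dd s .
\end{equation*}
For $\phi\in L^2(0,T)$, Lemma~\ref{lem:major}, \eqref{eq:layer} and \eqref{eq:HL} give
\begin{align*}
\|K^*\phi\|_{L^2(\R)}^2
&=2\int_0^T\!\!\int_0^t\phi(t)\phi(t')\int_0^\infty g_{j(t)}(t-t'+s)\,g_{j(t')}(s)^\top\dd s\dd t'\dd t\\
&\le2\int_0^T|\phi(t)|\int_0^t\Phi_{j(t)}(t-t')\,|\phi(t')|\dd t'\dd t\\
&\le14n\int_0^T|\phi|\,M\phi\dd t\le28n\,\|\phi\|_T^2 .
\end{align*}
Hence $\|K\|\le\sqrt{28n}$. Applying $K$ to the restriction of $w$ to $(0,T)$ proves the second claim.
\end{proof}

\subsection{Minimizing the disagreement}

Let $\delta(\Sigma)<\beta<\infty$. Choose an at most countable set $\Sigma_0\subset\Sigma$ whose tuples $(A_\sigma,B_\sigma,C_\sigma,D_\sigma,L_\sigma)$ are dense among those of $\Sigma$. For each unordered pair $\sigma,\tau\in\Sigma_0$, including $\sigma=\tau$, fix a filter $F_{\sigma\tau}=F_{\tau\sigma}$ as in Proposition~\ref{prop:pair}. If $\sigma$ is the true parameter, all filters in the row $(F_{\sigma\tau})_\tau$ are accurate, so they nearly agree. This leads to the function
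\begin{equation}\label{eq:f}
f_t(\zeta)=\inf_{\sigma\in\Sigma_0}\ \sup_{\tau\in\Sigma_0}\ |\zeta-F_{\sigma\tau}y(t)|,\qquad\zeta\in\R^\ell .
\end{equation}

\begin{definition}\label{def:est}
The estimate $\widehat z(t)$ is the lexicographically smallest minimizer of $f_t$. If $f_t\equiv\infty$, we set $\widehat z(t)=0$.
\end{definition}

For finite $\Sigma$, the estimate is the center of a smallest ball that contains a complete row of the array $(F_{\sigma\tau}y(t))$.

\begin{lemma}
Definition~\ref{def:est} yields a time-invariant estimator, and $\widehat z(t)$ is a fixed Borel function of the array $(F_{\sigma\tau}y(t))_{\sigma,\tau\in\Sigma_0}$.
\end{lemma}

\begin{proof}
Unless $f_t\equiv\infty$, some row $\sigma_0$ is bounded. Then $f_t$ is finite and $1$-Lipschitz. By symmetry of the array, $f_t(\zeta)\ge|\zeta|-\sup_\sigma|F_{\sigma_0\sigma}y(t)|$. So the set of minimizers is nonempty and compact. For fixed $\zeta$, the value \eqref{eq:f} is a Borel function of the array. The argmin map of a normal integrand is measurable \cite[Thm.~14.37]{RW}. We apply this to \eqref{eq:f}, and then successively to the $\ell$ coordinates on the set of minimizers. Causality and time invariance are inherited from the filters.
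\end{proof}

\section{Error analysis}

From now on $\bar\sigma$ denotes the parameter that generates the data. The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every family \eqref{eq:sys},
\begin{equation}\label{eq:main}
\tfrac1{\sqrt2}\,\delta(\Sigma)\le\gamma(\Sigma)\le16\sqrt n\,\delta(\Sigma).
\end{equation}
More precisely, let $\delta(\Sigma)<\beta<\infty$. For all $\bar\sigma\in\Sigma$, all $w$ and all $t,T>0$, the estimator of Definition~\ref{def:est} satisfies
\begin{align}
\|\widehat z-z\|_T&\le16\sqrt n\,\beta\,\|w\|_T,\label{eq:L2}\\
|\widehat z(t)-z(t)|&\le28\,n\,\beta\,Mw(t).\label{eq:point}
\end{align}
\end{theorem}

\begin{proof}
We claim that at every $t$ with $Mw(t)<\infty$,
\begin{equation}\label{eq:key}
|\widehat z(t)-z(t)|\le2\beta\,\cM_{2n}w(t).
\end{equation}
First let $\bar\sigma\in\Sigma_0$ and put $E=\beta\cM_{2n}w(t)$, which is finite by Theorem~\ref{thm:max}. Proposition~\ref{prop:pair} gives
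\begin{equation*}
|z(t)-F_{\bar\sigma\tau}y(t)|\le E\qquad\text{for all }\tau\in\Sigma_0.
\end{equation*}
Hence $f_t(\widehat z(t))\le f_t(z(t))\le E$. For each $\varepsilon>0$ there is thus a row $\sigma$ all of whose entries lie within $E+\varepsilon$ of $\widehat z(t)$. One of these entries is $F_{\sigma\bar\sigma}y(t)=F_{\bar\sigma\sigma}y(t)$, which lies within $E$ of $z(t)$. This proves \eqref{eq:key}.

For general $\bar\sigma$ take models $(A_k,B_k,C_k,D_k,L_k)$ from $\Sigma_0$ that converge to the true one. Define $x_k$ and $w_k$ by
\begin{equation*}
\dot x_k=A_kx_k+B_kw_k,\quad x_k(0)=0,\qquad w_k=w+D_k^+(y-C_kx_k-D_kw).
\end{equation*}
This trajectory has measurement $y$, so it receives the same estimate $\widehat z$. By surjectivity $D_k^+\to D_{\bar\sigma}^+$, and $x$ solves the limiting differential equation. Gronwall's lemma gives $x_k\to x$ uniformly on $[0,t]$. Consequently $|w_k-w|\le\varepsilon_k(1+|w|)$ on $[0,t]$, with $\varepsilon_k\to0$. The first case and Theorem~\ref{thm:max} yield
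\begin{equation*}
|\widehat z(t)-L_kx_k(t)|\le2\beta\cM_{2n}w_k(t)\le2\beta\cM_{2n}w(t)+28n\beta\,\varepsilon_k\,(1+Mw(t)).
\end{equation*}
Letting $k\to\infty$ proves \eqref{eq:key}.

Since $Mw$ is finite almost everywhere, \eqref{eq:L2} and \eqref{eq:point} follow from \eqref{eq:key}, Theorem~\ref{thm:max} and $2\sqrt{56}<16$. Letting $\beta\downarrow\delta(\Sigma)$ and recalling \eqref{eq:lower} gives \eqref{eq:main}.
\end{proof}

As $16\sqrt2<23$, the estimates \eqref{eq:lower} and \eqref{eq:main} imply \eqref{eq:principle}. By \eqref{eq:point}, bounded disturbances cause bounded errors, even if the state grows exponentially.

We turn to the probability of large errors. Let $\rho_\theta(X)=\theta^{-1}\ln\mathbb E\,e^{\theta X}$ be the entropic risk. In \cite{KS2} the risk aversion $\theta$ is a design parameter. Here one estimator serves all $\theta$.

\begin{corollary}\label{cor:risk}
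Let $\delta(\Sigma)<\beta<\infty$ and let $(w(t))_{t\ge0}$ be a measurable stationary process. Let $\theta>0$ be such that $\rho=\rho_\theta(|w(0)|)$ is finite. Then for all $\bar\sigma\in\Sigma$ and all $t,\lambda>0$,
\begin{equation*}
\mathbb P\big(|\widehat z(t)-z(t)|>28n\beta\,(\rho+\lambda)\big)\le e^{-\theta\lambda}.
\end{equation*}
\end{corollary}

\begin{proof}
Almost all paths are locally square integrable. By \eqref{eq:point} it suffices to bound $p(t)=\mathbb P(Mw(t)>\rho+\lambda)$, which is nondecreasing by stationarity. Jensen's inequality gives $e^{\theta Mw}\le M(e^{\theta|w|})$. For $T>t$, the second estimate in \eqref{eq:HL} therefore yields
\begin{equation*}
(T-t)\,p(t)\le\int_0^Tp(s)\dd s\le e^{-\theta(\rho+\lambda)}\,\mathbb E\int_0^Te^{\theta|w|}\dd s=Te^{-\theta\lambda}.
\end{equation*}
Now let $T\to\infty$.
\end{proof}

The estimator also handles unknown initial states without modification.

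\begin{corollary}\label{cor:init}
In the setting \eqref{eq:KS}, suppose that the triples $(A_\sigma,R_\sigma,Q_\sigma)$ form a compact set and that each $(A_\sigma,B)$ is controllable. If $\delta(\Sigma)<\beta<\infty$, there is a constant $c$ such that for all $\bar\sigma$, $x(0)$, $w$ and $T$,
\begin{equation*}
\|\widehat z-x\|_T^2\le256\,n\,\beta^2\big(c\,|x(0)|^2+\|w\|_T^2\big).
\end{equation*}
In particular, an estimator with finite gain from $(x(0),v,\mu)$ to the error exists if and only if $\delta(\Sigma)<\infty$.
\end{corollary}

\begin{proof}
On $(-1,0)$ steer the state from $0$ to $x(0)$ by the input $v$ of least energy, and set $\mu=-Cx$. By compactness this takes energy at most $c|x(0)|^2$, with $c$ independent of $\bar\sigma$. Since $y=0$ on $(-1,0)$, all pair filters are still at rest at time $0$. Apply \eqref{eq:L2} on $(-1,T)$. Necessity follows from \eqref{eq:lower}.
\end{proof}

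Finally we consider the error measure of \cite{KS2}, the distance to the Kalman filter of the true model. Let $\Sigma$ be finite, and suppose that each initial covariance is a positive definite solution $\Pi_\sigma$ of the algebraic Riccati equation. The Kalman filters started at zero then read
\begin{equation}\label{eq:bank}
\dot{\widehat x}_\sigma=A_\sigma\widehat x_\sigma+\Pi_\sigma C^\top Q_\sigma^{-1/2}e_\sigma,\qquad y=C\widehat x_\sigma+Q_\sigma^{1/2}e_\sigma .
\end{equation}
The quantity $\|e_\sigma\|_T^2$ is the least energy with which model $\sigma$ explains the data \cite[Sec.~2.2]{KS2}. Let $\gamma_K$ be the infimum of all $\gamma$ such that some estimator achieves $\|\widehat x-\widehat x_\sigma\|_T\le\gamma\|e_\sigma\|_T$ for all $\sigma$, $y$ and $T$. At the price of a further factor of order $\sqrt n$, no pair filters are needed.

\begin{proposition}
Suppose $\gamma_K<\infty$, and let $\widehat\sigma(t)$ be the first minimizer of $\sigma\mapsto Me_\sigma(t)$. Then $\widehat x(t)=\widehat x_{\widehat\sigma(t)}(t)$ satisfies
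\begin{equation*}
\|\widehat x-\widehat x_{\bar\sigma}\|_T\le80\,n\,\gamma_K\,\|e_{\bar\sigma}\|_T\qquad\text{for all }\bar\sigma,\ y\text{ and }T.
\end{equation*}
\end{proposition}

\begin{proof}
The family \eqref{eq:bank} has the form \eqref{eq:sys}, with $w=e_\sigma$ and $z=\widehat x_\sigma$, and its optimal gain is $\gamma_K$. Let $\beta>\sqrt2\gamma_K$. By \eqref{eq:lower}, Proposition~\ref{prop:pair} and Theorem~\ref{thm:max},
\begin{equation*}
|\widehat x_\sigma(t)-\widehat x_{\bar\sigma}(t)|\le14n\beta\,\big(Me_\sigma(t)+Me_{\bar\sigma}(t)\big).
\end{equation*}
For $\sigma=\widehat\sigma(t)$ the right-hand side is at most $28n\beta Me_{\bar\sigma}(t)$. Use \eqref{eq:HL}, let $\beta\downarrow\sqrt2\gamma_K$, and note that $56\sqrt2<80$.
\end{proof}

\section{Dependence on the state dimension}\label{sec:sharp}

The lower bounds come from a transmission line whose segments have unknown polarities. Each polarity is revealed only when a pulse reaches the sensor at the end of its segment.

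\subsection{Continuous time}

We need a delay of low order. The following lemma is proved in Appendix~\ref{app:delay}.

\begin{lemma}\label{lem:delay}
For each $k\ge1$ there are a scalar system $b\in\cR_{40k}$ and a function $u$ supported in $[0,1]$, with $\|u\|_{L^2}=1$, such that $\|b^iu-u(\cdot-i)\|_{L^2}\le160\,i\,2^{-k}$ for all integers $i\ge1$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a family of the form \eqref{eq:KS}, with $2^d$ Hurwitz matrices $A_\sigma$, identity weights and $n=O(d\log(d+1))$, such that
\begin{equation*}
\delta(\Sigma)\le2\qquad\text{and}\qquad\gamma(\Sigma)\ge\sqrt{d/5}.
\end{equation*}
Hence the factor $\sqrt n$ in \eqref{eq:main} cannot be replaced by $o(\sqrt{n/\log n})$.
\end{theorem}

\begin{proof}
Take the least $k$ with $\varepsilon:=160(2d+1)2^{-k}\le1/(2\sqrt d)$, and let $b,u$ be as in Lemma~\ref{lem:delay}. Let $\Sigma=\{\pm1\}^d$ and $\sigma_0=1$. Connect $2d+1$ minimal realizations of $b$ in series, with input $v$, and insert the factor $\sigma_{j-1}\sigma_j$ in front of copy $2j$. The outputs of copies $2j$ and $2j+1$ are
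\begin{equation*}
p_j=\sigma_jb^{2j}v,\qquad q_j=\sigma_jb^{2j+1}v,\qquad j=1,\dots,d.
\end{equation*}
We measure $y_j=q_j+\mu_j$. Only the system matrix depends on $\sigma$. It is Hurwitz, and $n\le40k(2d+1)$.

The $p_j$ are linearly independent functionals of the state that do not depend on $\sigma$. Complete them to coordinates $x=(p,\tilde x)$. The family is finite and stable, so we can scale $\tilde x$ such that $\|\tilde x\|_T\le\|v\|_T$ for all $\sigma$, $v$ and $T$.

To bound $\delta$, consider trajectories of $\sigma$ and $\tau$ with $y=y'$ on $(0,T)$. Put $I_\pm=\{j:\sigma_j\tau_j=\pm1\}$ and $v_\pm=v\mp v'$. For $j\in I_\pm$,
\begin{equation*}
p_j-p_j'=\sigma_jb^{2j}v_\pm,\qquad \mu_j'-\mu_j=\sigma_jb^{2j+1}v_\pm .
\end{equation*}
The numbers $\alpha_i=\|b^iv_\pm\|_T^2$ do not increase with $i$. Hence $\sum_{j\in I_\pm}(\alpha_{2j}-\alpha_{2j+1})\le\|v_\pm\|_T^2$, and therefore
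\begin{equation*}
\|p-p'\|_T^2\le\|v_+\|_T^2+\|v_-\|_T^2+\|\mu-\mu'\|_T^2\le2\big(\|w\|_T^2+\|w'\|_T^2\big).
\end{equation*}
The last expression also bounds $\|\tilde x-\tilde x'\|_T^2$. Thus $\delta(\Sigma)\le2$.

To bound $\gamma$, choose $v=u$ and $\mu_j=\sigma_j\big(u(\cdot-2j-1)-b^{2j+1}u\big)$. The total energy is at most $1+d\varepsilon^2\le5/4$, and $y_j=\sigma_ju(\cdot-2j-1)$. Changing only the sign $\sigma_j$ leaves $y$, and hence any estimate, unchanged on $(0,2j+1)$. It reverses the sign of $p_j$. By the parallelogram law, the mean of the two squared errors in this component is at least
\begin{equation*}
\|b^{2j}u\|_{2j+1}^2\ge(1-\varepsilon)^2\ge1/4 .
\end{equation*}
Sum over $j$ and average over $\Sigma$. For some $\sigma$ the squared error on $(0,2d+1)$ is at least $d/4$, and so $\gamma(\Sigma)^2\ge d/5$.
\end{proof}

\begin{remark}\label{rem:tv}
Time invariance is essential, even for $n=1$. Let $\sigma\in\{\pm1\}^{\mathbb N}$ and $\dot x=\mathbf 1_{(0,1)}v$. For $j\ge1$ let $z=\sigma_jx$ on $(2j-1,2j)$ and $y=\sigma_jx+\mu$ on $(2j,2j+1)$, with $z=0$ and $y=\mu$ elsewhere. If $y=y'$ on $(0,T)$, the constant value of $z-z'$ on $(2j-1,2j)$ reappears as $\mu'-\mu$ on the next interval. This accounts for all intervals but the last, which contributes at most $2(\|v\|_T^2+\|v'\|_T^2)$. Hence $\delta(\Sigma)\le\sqrt2$. The averaging argument above, with $v=\mathbf 1_{(0,1)}$ and $\mu=0$, gives $\gamma(\Sigma)=\infty$.
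\end{remark}

\subsection{Discrete time}

Replace the state equation in \eqref{eq:sys} by $x_{k+1}=A_\sigma x_k+B_\sigma w_k$. As in \cite{KR,Kje}, the estimate $\widehat z_k$ may depend on $y_0,\dots,y_{k-1}$. In the definitions of $\gamma$ and $\delta$, errors are summed over $k\le T$, while disturbances are summed and measurements compared over $k<T$. Put $Mw_k=\max_{1\le h\le k}h^{-1}\sum_{i=1}^h|w_{k-i}|$. The proof of the next result is given in Appendix~\ref{app:disc}.

\begin{theorem}\label{thm:disc}
Theorem~\ref{thm:main} holds in discrete time with the same constants. For each odd $n\ge3$ there is a finite family with $\delta(\Sigma)\le2$ and $\gamma(\Sigma)\ge\sqrt{(n-1)/2}$. The order $\sqrt n$ is therefore exact.
\end{theorem}

\section{Examples}\label{sec:ex}

Both examples have the form \eqref{eq:KS} with $R_\sigma=Q_\sigma=1$.

\subsection{An integrator with uncertain leakage}

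Let $n=1$, $B=C=1$, $A_1=0$ and $A_2=-1$. The estimator $\widehat x=y$ has gain one. We show that the estimators $\widehat x_\theta$ of \cite{KS2} have infinite gain for every $\theta\in[0,\infty]$ and all initial covariances. They minimize the mean ($\theta=0$), the entropic risk, or the maximum ($\theta=\infty$) of
\begin{equation*}
\mathcal V_k(t,\xi)=\frac{(\xi-\xi_k(t))^2}{\Pi_k(t)}+\int_0^t(y-\xi_k)^2\dd s,\qquad k=1,2,
\end{equation*}
where $\xi_k$ is the Kalman filter of model $k$ started at zero and $\Pi_k$ is its covariance.

Let model $1$ be true, with $v=\mathbf 1_{(0,1)}$ and $\mu=0$. Then $x=y=1$ for $t\ge1$. The Riccati equations give $\Pi_1\to1$ and $\Pi_2\to\sqrt2-1$. Hence $\xi_1\to1$ exponentially and $\xi_2\to1-1/\sqrt2$. It follows that $\mathcal V_2-\mathcal V_1\to\infty$, uniformly for bounded $\xi$.

For $\theta<\infty$, the optimality condition makes $\widehat x_\theta$ a convex combination of $\xi_1$ and $\xi_2$, with weights proportional to $e^{\theta\mathcal V_k(t,\widehat x_\theta)}/\Pi_k$. The weight of $\xi_2$ is eventually at least $\Pi_1/(\Pi_1+\Pi_2)$. For $\theta=\infty$ we have $\widehat x_\infty=\xi_2$ for large $t$. In every case $\limsup_{t\to\infty}\widehat x_\theta(t)<1$. So a disturbance of energy one causes an error of infinite energy. The reason is that risk aversion with respect to $\sigma$ favors the model that fits the data worst.

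\subsection{Oscillators with uncertain coefficients}

Let $(a_\sigma)_{\sigma\in\Sigma}$ be any family of real monic polynomials of degree $n\ge2$ with bounded coefficients. Consider
\begin{equation*}
a_\sigma(\tfrac{\mathrm d}{\mathrm dt})\,p=v,\qquad y=p+\mu,\qquad x=(p,\dot p,\dots,p^{(n-1)}).
\end{equation*}
The harmonic oscillator of \cite{KS2} is the case $a_\sigma(s)=s^2+\sigma s+1$.

\begin{proposition}
Every such family has $\gamma(\Sigma)<\infty$. If the set of roots of the $a_\sigma$ has an accumulation point in the open right half-plane, then every linear time-invariant estimator has infinite gain.
\end{proposition}

\begin{proof}
If $y=y'$, then $\Delta=p-p'$ equals $\mu'-\mu$. In transfer function notation it satisfies $a_\sigma a_\tau\Delta=a_\tau v-a_\sigma v'$. Divide $(s+1)^{3n}=q\,a_\sigma a_\tau+\varrho$, where $\deg q=n$ and $\deg\varrho<2n$. The coefficients of $q$ and $\varrho$ are bounded uniformly in $\sigma,\tau$. For $j<n$,
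\begin{equation*}
\Delta^{(j)}=\frac{s^j}{(s+1)^{3n}}\big(q\,a_\tau v-q\,a_\sigma v'+\varrho\,(\mu'-\mu)\big).
\end{equation*}
The three transfer functions are stable and strictly proper, with uniformly bounded $H^\infty$ norms. Thus $\delta(\Sigma)<\infty$, and Theorem~\ref{thm:main} applies.

Now suppose that a linear time-invariant estimator has finite gain. Taking $v=0$ shows that it is bounded on $L^2$. So its second component has a transfer function $F$ that is bounded and analytic in the right half-plane. For $v(t)=e^{-t}$ and $\mu=0$, the error in this component has Laplace transform $(F(s)-s)/((s+1)a_\sigma(s))$. The error is square integrable, so $F(\lambda)=\lambda$ at every root $\lambda$ with positive real part. The identity theorem gives $F(s)\equiv s$, which is unbounded.
\end{proof}

Both statements apply to the oscillator with damping in $[-\varepsilon,3]$, for any $\varepsilon>0$.

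\section{Conclusion}

The accuracy that can be guaranteed for an uncertain linear time-invariant system is determined by pairs of models, up to a factor of order $\sqrt n$. By Remark~\ref{rem:tv}, no such principle holds for time-varying systems. We have not closed the gap of $\sqrt{\log n}$ between Theorems~\ref{thm:main} and~\ref{thm:lower} in continuous time. For infinite $\Sigma$ our estimator uses countably many filters, and we do not address its finite-dimensional realization.

\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:delay}}\label{app:delay}

We use one cell of the discontinuous Galerkin scheme for the transport equation \cite{LR}. Let $h=1/40$, and let $\mathcal P$ be the space of polynomials of degree less than $k$, with the norm $\|\cdot\|$ of $L^2(0,h)$. For an input $u$ define $X(t,\cdot)\in\mathcal P$ by $X(0,\cdot)=0$ and
\begin{equation}\label{eq:DG}
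\int_0^h(X_t+X_\xi)\,\phi\dd\xi+\big(X(t,0)-u(t)\big)\phi(0)=0\qquad\text{for all }\phi\in\mathcal P .
\end{equation}
Put $b_0u(t)=X(t,h)$. The choice $\phi=X$ gives
\begin{equation*}
\tfrac{\mathrm d}{\mathrm dt}\|X\|^2=u^2-X(t,h)^2-(X(t,0)-u)^2 .
\end{equation*}
Hence $b_0\in\cR_k$, and $b=b_0^{40}$ belongs to $\cR_{40k}$.

Let $u$ be the multiple of $\sin^k(\pi t)\mathbf 1_{[0,1]}(t)$ with norm one. It lies in $H^k(\R)$. On $(0,1)$ it is a combination of the orthogonal functions $e^{\mathrm i\pi jt}$ with $|j|\le k$ and $j\equiv k \pmod 2$. Hence $\|u^{(k)}\|_{L^2}\le(\pi k)^k$. Since $k^k\le e^kk!$ and $\pi eh<1/4$,
\begin{equation}\label{eq:small}
\frac{h^k}{k!}\,\|u^{(k)}\|_{L^2}\le4^{-k}.
\end{equation}

Let $Y(t,\xi)=\sum_{j<k}u^{(j)}(t)(-\xi)^j/j!$. Taylor's formula and \eqref{eq:small} give $\|Y(\cdot,h)-u(\cdot-h)\|_{L^2}\le4^{-k}$. Moreover $Y(0,\cdot)=0$, $Y(t,0)=u(t)$ and
\begin{equation*}
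Y_t+Y_\xi=f:=u^{(k)}(t)\,\frac{(-\xi)^{k-1}}{(k-1)!}.
\end{equation*}
Subtracting \eqref{eq:DG} and testing with $E=Y-X$, we obtain
\begin{equation*}
\tfrac{\mathrm d}{\mathrm dt}\|E\|^2+E(t,h)^2\le2\|f\|\,\|E\|.
\end{equation*}
This first implies $\|E(t,\cdot)\|\le\int_0^t\|f\|\dd s$. Inserting this bound and integrating then gives
\begin{equation*}
\|E(\cdot,h)\|_{L^2}\le\int_0^1\|f\|\dd t\le\frac{h^{k-1/2}}{(k-1)!}\,\|u^{(k)}\|_{L^2}\le7k\,4^{-k}.
\end{equation*}
Therefore $\|b_0u-u(\cdot-h)\|_{L^2}\le8k\,4^{-k}\le4\cdot2^{-k}$. Since $b_0$ is a contraction that commutes with delays, a telescoping sum with $40i$ terms proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

Now $\cR_n$ consists of the contractive systems with at most $n$ states and impulse response $g(k)=LA^{k-1}B$ for $k\ge1$, $g(0)=0$. The estimate \eqref{eq:lower}, Definition~\ref{def:est} and the proof of Theorem~\ref{thm:main} carry over, with induction on $k$ in place of Gronwall's lemma. It remains to supply the pair filters, the maximal inequality and the example.

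\emph{Pair filters.} We use the stacked notation of Proposition~\ref{prop:pair}. Let $X$ be the subspace of states that can be reached from rest under the constraint $\mathbf C\xi_k+\mathbf D\mathbf w_k=0$. For $\xi\in X$ let $S(\xi)$ be the infimum of
\begin{equation*}
\sum_{k<T}\big(|\mathbf w_k|^2-\beta^{-2}|\mathbf L\xi_k|^2\big)
\end{equation*}
over all $T$ and all constrained trajectories with $\xi_T=\xi$. Since $\beta>\delta(\sigma,\tau)$, each such sum is at least $\beta^{-2}|\mathbf L\xi|^2$. As before $S$ is a quadratic form, so $S(\xi)=\beta^{-2}|\mathbf L\xi|^2+|Z\xi|^2$ for some linear map $Z$. Appending one step shows that
\begin{equation*}
S(\mathbf A\xi+\mathbf B\mathbf w)\le|Z\xi|^2+|\mathbf w|^2\qquad\text{if }\xi\in X\text{ and }\mathbf C\xi+\mathbf D\mathbf w=0 .
\end{equation*}
Equip $\bar X=X/\ker S$ with the norm $\sqrt S$. The maps $\mathbf L$ and $Z$ descend to $\bar X$. By the last inequality, $(Z\xi,\mathbf w)\mapsto\mathbf A\xi+\mathbf B\mathbf w$ is a well-defined linear contraction from a subspace of a Euclidean space into $\bar X$. Extend it by zero on the orthogonal complement to a contraction $U$. For all inputs, the system $\zeta_{k+1}=U(Z\zeta_k,\mathbf w_k)$ satisfies
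\begin{equation*}
S(\zeta_{k+1})\le S(\zeta_k)-\beta^{-2}|\mathbf L\zeta_k|^2+|\mathbf w_k|^2 .
\end{equation*}
Thus $\mathbf w\mapsto\beta^{-1}\mathbf L\zeta$ lies in $\cR_{2n}$, and $\mathbf L\zeta=\mathbf L\xi$ along constrained trajectories. This is \eqref{eq:split}, and $F$ is obtained as before.

\emph{Maximal inequality.} In the proof of Lemma~\ref{lem:major} take a discrete-time balanced realization, and put $\varphi(t)=LA^{\lfloor t\rfloor}$ and $\psi(t)=A^{\lfloor t\rfloor}B$. Again $\int_0^\infty\kappa\dd t\le n$. For integers $k\ge1$ and almost all $s\in(0,k)$ we have $\varphi(s)\psi(k-s)=g(k)$. So \eqref{eq:factor} holds at the integers. The sequence $(g_h(k))_k$ is the average over $\vartheta\in(0,1)$ of the discrete convolutions of $(\chi_h\varphi)(\cdot+\vartheta)$ and $(\chi_h\psi)(\cdot-\vartheta)$. Hence \eqref{eq:wiener} holds for its Fourier series, integrated over one period.

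The lemma follows at all integers $s\ge1$, and $\sum_{s\ge1}\Phi(s)\le7n$ by monotonicity. This gives $\cM_nw\le7nMw$. The discrete operator $M$ also has $\ell^2$ norm at most $2$ \cite{HL}. In the expansion of $\|K^*\phi\|^2$, the diagonal terms add at most $\|\phi\|^2$, because $\sum_k|g(k)|^2\le1$. Hence $\cM_{2n}$ has $\ell^2$ norm at most $\sqrt{56n+1}\le8\sqrt n$, which suffices for \eqref{eq:L2}.

\emph{The example.} In the proof of Theorem~\ref{thm:lower} let $b$ be the unit delay, so that $n=2d+1$. Put $\alpha_i=\sum_{k\le T}|(b^iv_\pm)_k|^2$. For $j\in I_\pm$, the squared norm of $p_j-p_j'$ over $k\le T$ is $\alpha_{2j}$, and that of $\mu_j-\mu_j'$ over $k<T$ is $\alpha_{2j+2}$. Since
\begin{equation*}
\sum_{j\in I_\pm}(\alpha_{2j}-\alpha_{2j+2})\le\alpha_1=\sum_{k<T}|(v_\pm)_k|^2,
\end{equation*}
we obtain $\delta(\Sigma)\le2$ as before. Finally let $v$ be the unit impulse at $k=0$ and let $\mu=0$. Then $p_j$ equals $\sigma_j$ at time $2j$, while $y$ does not depend on $\sigma_j$ before time $2j+1$. Averaging over $\Sigma$ gives $\gamma(\Sigma)^2\ge d$. \qed

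\end{document}
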